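# Hybrid Split and Federated Learning: A Near-Optimal Convergence Law for Time-Varying Schedules and Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid split and federated learning (HSFL), some users (UEs) train in parallel, others train one after another, and the wireless channel keeps changing which of them reach the base station. We ask how fast any first-order algorithm can learn under a given schedule of this kind. We consider smooth convex local losses with a strongly convex sum and exact local gradients. Participation is independent of the data, independent across slots, and pairwise nonpositively correlated within a slot. Its probabilities may vary arbitrarily over UEs and time, so every deterministic schedule is included. We show that the minimax convergence exponent equals an explicit shortest-path value, the silence exponent, up to polylogarithmic factors and an additive constant. One online algorithm achieves this for all such schedules, using three local gradients per participation and no knowledge of future slots. The converse holds for randomized algorithms in high dimension. As applications, we determine up to logarithmic factors how the number of rounds depends on the number of split UEs, and the least uplink cost for imbalanced datasets in a two-price upload model. In that model, letting each UE use both modes can be polynomially cheaper than every assignment of one mode per UE.**

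***Index Terms*—Federated learning (FL), split learning (SL), user (UE) selection, time-varying participation, acceleration, minimax complexity**

## I. INTRODUCTION

A base station (BS) that trains a model with aerial users (UEs) rarely hears all of them at once. Channels are few, and link reliability changes along each flight path. The BS also has two ways of using an available UE. In federated learning (FL), several UEs work in parallel from one model [2]. In split learning (SL), UEs are processed in turn and the model changes between them [3].

Liu, Deng and Mahmoodi [1] combined the two into hybrid split and federated learning (HSFL). They stated a sublinear bound for strongly convex losses under uniform selection, and studied the number of split UEs, channel-based selection and communication overhead by experiment. These design choices all concern one question: how much learning does a given pattern of parallel and sequential transmissions permit?

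Sharp answers are known for regular patterns. For $N$ equally smooth losses and condition number $\kappa$, reducing the error by a constant factor takes about $N\sqrt\kappa$ gradient queries deterministically, and $N+\sqrt{N\kappa}$ with randomization [4], [5]. Later work treats unequal smoothness constants [6], [7], combinations of full and sampled gradients [8], and capped participation under Hessian similarity [9]. Sliding methods let different terms be accessed at different prescribed rates [10], [11].

Nevertheless, those methods choose their own access pattern. For irregular participation, there are non-accelerated guarantees in terms of delays or availability probabilities [12]–[14]. Tight bounds for time-varying computation speeds are known in stochastic optimization [15], where the main difficulty is gradient noise. To our knowledge, the best rate permitted by an individual time-varying schedule has not been determined for smooth convex local losses.

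Motivated by this, we start from a simple obstruction. While a group of UEs is silent, it can withhold the next piece of information that the BS needs. We show that a succession of such silences is, up to logarithmic factors, the only obstruction. The main contributions are as follows.

1) We define the *silence exponent* $\mathcal E$ of a schedule. For data-independent schedules with independent slots and pairwise nonpositive correlations, one online algorithm attains expected relative error $2\exp(-\mathcal E/\mathrm{polylog})$ on strongly convex problems. Neither stationarity nor a delay bound is needed.

2) We prove that, in high dimension, no first-order algorithm does better than $\exp(-O(1+\mathcal E\log\kappa))$. The bound also holds with local training, provided that no UE carries more than two thirds of the total smoothness.

3) For equally smooth losses, with $K$ uniformly selected UEs per round of which $K_S$ are sequential, we obtain the round complexity $(N+\sqrt{N\kappa})/K+\sqrt{\kappa/(1+K_S)}$, up to logarithms. We also find the optimal uplink cost of data-independent schedules when federated and split uploads have different prices.

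The algorithm draws on acceleration by optimistic prediction [16], negative momentum [5], Zames–Falb inequalities [17], multiple time scales [11], nested variance reduction [18], dyadic partial sums [19] and randomized midpoints [20]. The converse builds on the chain constructions of [4], [21]–[23]. The new ingredients are an accelerated recursion that tolerates biased errors at all dyadic time scales, a waiting rule whose own delays bound $\mathcal E$, and a chain whose links have arbitrarily varying strengths.

Section II gives the model. Section III presents the algorithm and the two main theorems, which are proved in the appendices. Section IV applies them to user and mode selection, and Section V concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Participation Model

A BS serves UEs $\mathcal N=\{1,\dots,N\}$ during slots $t=1,\dots,T$. In slot $t$ it hears a random, possibly empty, set $S_t\subseteq\mathcal N$. Write
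$$p_{it}=\mathbb P(i\in S_t),\qquad q_t(V)=\mathbb P(S_t\cap V\ne\emptyset),\qquad p_i(I)=\sum_{t\in I}p_{it}.$$

A federated phase is one slot with many UEs. A split phase is a run of slots with one UE each. The *schedule* is the law of $(S_1,\dots,S_T)$. It does not depend on the losses or on the uploaded data.

### B. Problem Formulation

The goal is to minimize $F=\sum_{i}f_i$ over a Euclidean space. Each $f_i$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$. The sum $F$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $F^*$. No similarity between the local datasets is assumed. Put
$$L(V)=\sum_{i\in V}L_i,\qquad L=L(\mathcal N),\qquad \kappa=\frac L\mu,\qquad \Lambda=\log\Big(\kappa+\frac{L}{\min_iL_i}\Big).$$
We assume that $\kappa\ge2$ and that the BS knows $\mu$ and the $L_i$.

In slot $t$, each $i\in S_t$ returns values and gradients of $f_i$ at points that the BS chooses from its earlier information. In the *local-training model*, a UE may also choose each point after seeing its own earlier answers in that slot. Algorithms may be randomized, and the number of points per slot may have any bound that is independent of the dimension.

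After slot $T$ the BS outputs $\hat x$. The minimax error of the schedule is
$$\mathcal R^*=\inf_{\text{algorithms}}\ \sup_{\text{dimension},\,(f_i)}\ \frac{\mathbb E F(\hat x)-F^*}{F(0)-F^*},$$
where the losses satisfy $F(0)>F^*$ and are fixed before the sets $S_t$ are drawn.

### C. The Silence Exponent

The *price* of a nonempty set $V\subseteq\mathcal N$ is
$$\omega(V)=\log\Big(1+\sqrt{\mu/L(V)}\Big).$$
It satisfies
$$\tfrac12\min\big\{1,\sqrt{\mu/L(V)}\big\}\le\omega(V)\le\min\big\{\Lambda,\sqrt{\mu/L(V)}\big\}.\tag{1}$$

For an interval $I$ of slots, let $I^-$ be $I$ without its last slot. We call $V$ *silent on $I$* if $\sum_{t\in I^-}q_t(V)<1$. The *silence exponent* is
$$\mathcal E=\min\Big\{\sum_j\omega(V_j):\ I_1,I_2,\dots\text{ are intervals partitioning }\{1,\dots,T\},\ V_j\text{ is silent on }I_j\Big\}.\tag{2}$$
This is a shortest path along the time axis. For a deterministic schedule, the best $V_j$ is the set of all UEs not heard during $I_j^-$.

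For a fixed $V$, we can close an interval whenever its accumulated $q_t(V)$ reaches one. This greedy cutting gives
$$\mathcal E\le\Big(1+\sum_tq_t(V)\Big)\omega(V).\tag{3}$$

## III. A MULTISCALE HSFL ALGORITHM

### A. Learning Procedure

The algorithm runs in epochs. An epoch starts from a point $x_0$ and builds $x_1,\dots,x_n$, where $n=2^m$, $M=m+1$, and $m$ is the least positive integer with $n\ge30M^2\sqrt\kappa$. Thus $n\le60M^2\sqrt\kappa$ and $M=O(\log\kappa)$. Set
$$\beta=\frac n{8M},\qquad \eta=\frac{\beta}{13M^3L},\qquad h=\log(4nN).$$

A *block* is an integer interval $(a,a+2^l]\subseteq(0,n]$ with $2^l$ dividing $a$. For $1\le u<n$, let $b(u)$ be the largest power of two dividing $u$, and put
$$J_u=(u-b(u),u],\qquad J_u'=(u,u+b(u)],\qquad r_u=m-\log_2b(u).$$
The intervals $J_u$ and $J'_u$ are the two halves of a block, and $r_u$ blocks contain both. Write $g_s=\nabla F(x_s)$ and $A_J=\sum_{s\in J}g_s$.

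*1) Model Update:* We define weights $\gamma_{rs}$ for $0\le r<s\le n$ by adding contributions from all blocks. A block $J=(a,a']$ adds $1/|J|$ to $\gamma_{as}$ for each $s\in J$, and $1/|J|$ to $\gamma_{sa'}$ for each $s\in J$ with $s<a'$.

Given estimates $\hat g_u$ of $g_u$ and $\hat A_u$ of $A_{J_u}$ for $u<s$, the BS computes
$$z_s=x_0-\eta\Big(\frac M2\hat g_{s-1}+\sum_{u:\,s\in J_u'}r_u\hat A_u\Big),\qquad x_s=\frac{z_s+\beta\sum_{r<s}\gamma_{rs}x_r}{1+\beta\sum_{r<s}\gamma_{rs}}.\tag{4}$$

*2) Requests:* The estimates come from requests $u=0,\dots,n-1$. In request $0$, every UE is *required* and is asked for $\nabla f_i(x_0)$, so that $\hat g_0=g_0$.

Let $k_i$ be the largest power of two with $k_i\le n$ and $L_ik_i^2\le L$. For $u\ge1$, write $b=b(u)$, $a=u-b$ and $\lambda_u=L/(4b^2)$. UE $i$ is *required* if $k_i\le b$, or equivalently $L_i>\lambda_u$. Otherwise it is *optional*.

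Independently for each $i$, the BS draws $\tau_{iu}$ uniformly from $(u-\min\{k_i,b\},u]$. Any UE heard during the request returns its gradients at $x_a$, $x_u$ and $x_{\tau_{iu}}$.

### B. Wireless Algorithm

Each request occupies a *window*. This is the shortest nonempty interval $I$, starting just after the previous window, with two properties:

- **(W1)** Every required UE has $\prod_{t\in I}(1-p_{it})\le e^{-h}$.
- **(W2)** The optional UEs with $p_i(I)<L_i/\lambda_u$, called *skipped*, have total smoothness at most $\lambda_u$.

Condition (W2) is vacuous for $u=0$. The windows depend only on the numbers $p_{it}$, and the BS needs $p_{it}$ only at the end of slot $t$.

Set $W_i=1$ for required UEs and $W_i=0$ for skipped UEs. For every other UE, let $W_i$ be the number of times it is heard in $I$, divided by $p_i(I)$. With $\Delta_{is}=\nabla f_i(x_s)-\nabla f_i(x_a)$, the estimates are
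$$\hat g_u=\hat g_a+\sum_iW_i\Delta_{iu},\tag{5}$$
$$\hat A_u=b\hat g_a+b\sum_{i\text{ optional}}W_i\Delta_{i\tau_{iu}}+\sum_{i\text{ required}}\ \sum_{v\in J_u,\ k_i\mid v}k_i\Delta_{i\tau_{iv}}.\tag{6}$$
The last sum uses only gradients already requested, because UE $i$ is required in every request $v$ divisible by $k_i$.

**Algorithm 1** Multiscale HSFL

1. Set $\hat x=0$.
2. Start an epoch at $x_0=\hat x$.
3. For $u=0,\dots,n-1$, serve request $u$ in its window and compute $x_{u+1}$ from (4).
4. If every required UE was heard in every window, set $\hat x=\frac1n\sum_{s=1}^nx_s$. Otherwise let the remaining windows of the epoch pass, and keep $\hat x$.
5. Return to step 2. When the slots run out, output $\hat x$.

### C. Convergence Analysis

*1) Assumptions:* We impose two conditions on the schedule.

**Assumption 1.** The sets $S_1,\dots,S_T$ are independent.

**Assumption 2.** $\mathbb P(i,j\in S_t)\le p_{it}p_{jt}$ for all $t$ and all $i\ne j$.

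Assumption 2 holds for a deterministic set, for independent links, for one UE drawn from any distribution, and for a uniform subset of a given size. It is preserved by independent packet erasures. These cases may alternate arbitrarily from slot to slot.

*2) Convergence Result:* Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For all losses in Section II-B, Algorithm 1 satisfies*
$$\mathbb EF(\hat x)-F^*\le2^{\,1-\mathcal E/H}\,\big(F(0)-F^*\big),\qquad H=(h+1)(\Lambda+90M^3)=O(\Lambda^4).$$
*For a deterministic schedule, the factor $h+1$ can be omitted.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let Assumption 1 hold. Then*
$$\mathcal R^*\ge\exp\big(-C(1+\mathcal E\log\kappa)\big).$$
*For a deterministic schedule, the factor $\log\kappa$ can be omitted. These bounds hold even if the BS is told $S_1,\dots,S_T$ in advance. If $\max_iL_i\le2L/3$, they also hold in the local-training model.*

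*Proof.* See Appendix B. ∎

Under Assumptions 1 and 2, the theorems together give
$$\boxed{\ \frac{\mathcal E}{C\Lambda^4}-1\ \le\ \log\frac1{\mathcal R^*}\ \le\ C(1+\mathcal E\log\kappa).\ }$$
The logarithmic factors do not depend on $T$ or on the schedule. In particular, knowing all future participation improves the exponent by at most these factors.

## IV. USER AND MODE SELECTION

In this section, "of order $X$" means between $X/(C\Lambda^2)$ and $C\Lambda^4X$. The target is $\mathcal R^*\le\varepsilon$, with $\log(1/\varepsilon)\ge C\Lambda^2$.

### A. Moving Outages

Let $L_i=L/N$. Consider a deterministic schedule in which at most one UE is absent from each slot and no absence lasts more than $\tau\ge1$ slots. A set of two or more UEs is silent only on single slots, and a singleton is silent on at most $\tau+1$ slots. By (1),
$$\mathcal E\ge\frac{T}{2\sqrt\kappa+4\tau(1+\sqrt{\kappa/N})}.$$
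Outages of length up to $\min\{\sqrt N,\sqrt\kappa\}$ therefore cost only logarithmic factors relative to full participation. An accelerated method that waits for every UE in each iteration can be slowed by a factor proportional to $\tau$.

### B. The Number of Split UEs

Let $L_i=L/N$ and $N\ge2$. Each round has one federated slot with a uniform $K_F$-subset of UEs, followed by $K_S$ split slots with one uniform UE each. All draws are independent, and $1\le K=K_F+K_S\le N$.

**Corollary 1.** *With or without local training, the least number of rounds is of order $R_0\log(1/\varepsilon)$, where*
$$R_0=\frac{N+\sqrt{N\kappa}}K+\sqrt{\frac\kappa{1+K_S}}.$$

*Proof.* By the two theorems, it suffices to show that $R$ rounds give $R/(6R_0)\le\mathcal E\le C\Lambda(1+R/R_0)$.

For the upper bound, apply (1) and (3) with $|V|=1$ and with $|V|=\lceil N/(1+K_S)\rceil$. The sums of $q_t(V)$ over a round are $K/N$ and at most $3$, respectively.

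For the lower bound, put $n_0=1+K_S$ and give each slot duration $1/n_0$. Let $V$ be silent on $I$, with $v=|V|$ and $r=|I^-|$. Over any $n_0$ consecutive slots, $q_t(V)$ sums to at least $\frac12\min\{1,vK/N\}$.

- If $r\ge2n_0$, silence gives $\lfloor r/n_0\rfloor<2N/(vK)$. Hence $I$ has duration at most $3N/(vK)$.
- If $r<2n_0$, then $I^-$ has at least $r-2$ split slots, so $r+1\le4N/v$. The duration is at most $2$ and at most $4N/(vn_0)$, hence also at most $\sqrt{8N/(vn_0)}$.

Since $1/\omega(V)\le2\max\{1,\sqrt{v\kappa/N}\}$, the duration is at most $6R_0\,\omega(V)$ in both cases. Summing over a partition completes the proof. ∎

Up to logarithms, split UEs thus reduce the minimax number of rounds only when $K>\sqrt N$, and about $K^2/N$ of them give the full benefit.

Random selection is essential for this benefit. In a deterministic schedule, close an interval whenever $N/2$ participations have accumulated. More than half of the UEs are silent on each interval, so $\mathcal E\le(1+2RK/N)\sqrt{2/\kappa}$, however the modes are divided.

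### C. Communication Overhead with Imbalanced Data

Now let UE $j$ hold $d_j$ samples, with $d=\sum_jd_j$. We take the components $f_i$ to be the individual sample losses, each $(L/d)$-smooth, and put $\kappa_j=\kappa d_j/d$.

A split upload costs $1$ and delivers one gradient of one sample. A federated upload costs $B\ge1$ and delivers one linear combination of the sample gradients of one UE, at points chosen by the BS. Thus $B$ models the ratio of model size to cut-layer size.

This two-price model ignores the hand-over of UE-side layers and has no local steps. An upload also does not reveal a sample loss for later reuse, which would lead to a different trade-off [8].

**Corollary 2.** *Let $w_j=\min\{d_j,B\}$. Among data-independent schedules satisfying Assumption 1, the least expected cost is of order $\Gamma\log(1/\varepsilon)$, where*
$$\Gamma=\sum_j\Gamma_j,\qquad\Gamma_j=w_j+\sqrt{w_j\kappa_j}.$$
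*If each UE is assigned a single mode, the cost is at least*
$$\frac{\log(1/\varepsilon)}{C\Lambda^2}\sum_j\min\big\{B(1+\sqrt{\kappa_j}),\ d_j+\sqrt{d_j\kappa_j}\big\}.$$

*Proof.* *Achievability.* Use $R$ split slots. Each chooses UE $j$ with probability $\Gamma_j/\Gamma$ and then a uniform sample of that UE. Give each UE with $d_j>B$ a federated slot after every $\lceil B\Gamma/\Gamma_j\rceil$ split slots. Both assumptions hold.

Request $u$ enters (5) and (6), including their later uses, through three sums:
$$\sum_iW_i\Delta_{iu},\qquad\sum_{\rm required}k_i\nabla f_i(x_{\tau_{iu}}),\qquad\sum_{\rm optional}W_i\Delta_{i\tau_{iu}}-\sum_{\rm required}\nabla f_i(x_a).$$
The windows are known in advance here, so a UE can form its contribution to each sum, counting a required sample when it is first heard. Three uploads per slot suffice, and the total cost is at most $6R$.

Let $V$ be silent on $I$ and contain $v_j$ samples of UE $j$. Suppose that $I^-$ has $r\ge1$ split slots. Silence gives $\sum_jv_j\Gamma_j/d_j<\Gamma/r$.

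If $v_j\ge1$, then $r\le2w_j\Gamma/\Gamma_j$. For $d_j\le B$ this follows from the preceding inequality. For $d_j>B$ it holds because $I^-$ contains no federated slot of UE $j$. Hence $r\le2\Gamma$ and $\kappa_j\le\Gamma_j^2/w_j\le2\Gamma\Gamma_j/r$, so
$$L(V)/\mu=\sum_jv_j\kappa_j/d_j<2\Gamma^2/r^2.$$
By (1), $\omega(V)\ge(r+1)/(8\Gamma)$. This also holds for $r=0$, since $\Gamma\ge\sqrt\kappa$. Thus $\mathcal E\ge R/(8\Gamma)$, and Theorem 1 applies.

*Converse.* Let a federated upload count as hearing all samples of its UE. If the expected total cost is $Y$, some UE $j$ has expected cost $Y_j\le Y\Gamma_j/\Gamma$. Close an interval $I$ whenever its expected spending on UE $j$ reaches $w_j$.

Let $\phi$ and $\sigma$ be the expected numbers of federated and split uploads of UE $j$ in $I^-$, so that $B\phi+\sigma<w_j$. Let $V$ consist of its $\lfloor d_j/w_j\rfloor$ samples with the fewest expected split uploads in $I^-$. Then
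$$\sum_{t\in I^-}q_t(V)\le\phi+\sigma/w_j<1,\qquad L(V)/\mu\ge\kappa_j/(2w_j).$$
By (1), $\omega(V)\le3\Lambda w_j/\Gamma_j$. There are at most $1+Y_j/w_j$ intervals, so $\mathcal E\le3\Lambda(1+Y/\Gamma)$, and Theorem 2 applies.

For single modes, repeat this argument with modified values. For a split-only UE, take $w_j=d_j$. For a federated-only UE, take $w_j=B$ and $\Gamma_j=B(1+\sqrt{\kappa_j})$, and let $V$ be its whole dataset. ∎

For example, let every UE hold $D$ samples, with $B=\sqrt D$ and $\kappa_j\ge D$. Every assignment of single modes is then more expensive than the optimum by a factor $D^{1/4}$, up to logarithms. For equal dataset sizes, the upper bound also follows from the batch–sample trade-off reviewed in [8].

## V. CONCLUSION

For smooth convex local losses with a strongly convex sum, we characterized the minimax convergence exponent of every schedule satisfying Assumptions 1 and 2, up to polylogarithmic factors and an additive constant. It is the cheapest way to cover the time axis with silent groups of UEs, and one online algorithm attains it. The characterization shows when split UEs save rounds and when mixing the two modes saves communication.

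The exact logarithmic factors remain open. We have not characterized the exponent for noisy gradients, for general correlated participation, or for selection based on the uploaded updates.

## APPENDIX A
### PROOF OF THEOREM 1

We first study an *ideal epoch* with a fixed starting point, in which the answers of required UEs are supplied even if those UEs are not heard.

Let $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. For a block $J=(a,a']$, define
$$D_J=\frac1{|J|}\sum_{s\in J}\big[D(x_a,x_s)+D(x_s,x_{a'})\big],\qquad\mathcal D=\sum_JD_J.$$
The total estimation error is
$$\mathcal V=\sum_{u=1}^{n-1}\|\hat A_u-A_{J_u}\|^2+\sum_{s=1}^n\|\hat g_{s-1}-g_s\|^2.$$

**Lemma 1.** *For arbitrary estimates, the recursion (4) satisfies*
$$\sum_{s=1}^n\big(F(x_s)-F^*\big)\le\beta M\big(F(x_0)-F^*\big)+\frac{\|x_0-x^*\|^2}{2\eta}+\eta M^2\mathcal V-\beta\mathcal D.$$

*Proof.* We bound $\Sigma=\sum_s\langle g_s,z_s-x^*\rangle$ from both sides.

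By (4), $z_s=x_s+\beta\sum_{r<s}\gamma_{rs}(x_s-x_r)$. Also,
$$\langle g_s,x_s-x_r\rangle=F(x_s)-F(x_r)+D(x_r,x_s).$$
A block $J=(a,a']$ therefore contributes $F(x_{a'})-F(x_a)+D_J$ to $\sum_{r<s}\gamma_{rs}\langle g_s,x_s-x_r\rangle$. The function values telescope over the blocks of each of the $M$ lengths. Convexity and $F(x_n)\ge F^*$ give
$$\Sigma\ge\sum_s\big(F(x_s)-F^*\big)-\beta M\big(F(x_0)-F^*\big)+\beta\mathcal D.$$

Each pair $1\le r<s\le n$ lies in $J_u\times J'_u$ for exactly one $u$, and is then contained in $r_u$ blocks. Hence
$$\sum_J\|A_J\|^2=M\sum_s\|g_s\|^2+2\sum_ur_u\langle A_{J_u},A_{J'_u}\rangle.$$
Substituting the definition of $z_s$, we obtain
$$\begin{aligned}\Sigma={}&\langle A_{(0,n]},x_0-x^*\rangle-\frac\eta2\sum_J\|A_J\|^2\\&-\eta\sum_ur_u\langle A_{J'_u},\hat A_u-A_{J_u}\rangle-\frac{\eta M}2\sum_s\langle g_s,\hat g_{s-1}-g_s\rangle.\end{aligned}$$
The first term is at most $\frac\eta2\|A_{(0,n]}\|^2+\|x_0-x^*\|^2/(2\eta)$. By Young's inequality, the second line is at most
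$$\frac\eta4\sum_u\|A_{J'_u}\|^2+\frac\eta4\sum_s\|g_s\|^2+\eta M^2\mathcal V.$$
Each of these two sums runs over distinct blocks other than $(0,n]$. All the block terms are thus absorbed by $-\frac\eta2\sum_J\|A_J\|^2$. This leaves $\Sigma\le\|x_0-x^*\|^2/(2\eta)+\eta M^2\mathcal V$. ∎

**Lemma 2.** *In request $u\ge1$, every optional UE has $\mathbb EW_i^2\le2\lambda_u/L_i$. Moreover, for fixed vectors $y_i$,*
$$\mathbb E\Big\|\sum_{i\ \rm optional}(W_i-1)y_i\Big\|^2\le2\lambda_u\sum_{i\ \rm optional}\frac{\|y_i\|^2}{L_i}.$$

*Proof.* An optional UE that is not skipped has $\mathbb EW_i=1$ and $\operatorname{Var}W_i\le1/p_i(I)\le\lambda_u/L_i$. Since $L_i\le\lambda_u$, the first claim follows.

Let $(c_{ij})$ be the covariance matrix of the indicators of $S_t$. It is positive semidefinite, and its off-diagonal entries are nonpositive by Assumption 2. For any vectors $v_i$, these two facts give
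$$\sum_{i,j}c_{ij}\langle v_i,v_j\rangle\le\sum_ic_{ii}\|v_i\|^2-\sum_{i\ne j}c_{ij}\|v_i\|\|v_j\|\le2\sum_ip_{it}\|v_i\|^2.$$
Apply this with $v_i=y_i/p_i(I)$ for the non-skipped optional UEs, and sum over the independent slots. The variance is at most $2\lambda_u\sum\|y_i\|^2/L_i$, with the sum over those UEs.

The mean is $-\sum_{\rm skipped}y_i$. By Cauchy–Schwarz and (W2), its squared norm is at most $\lambda_u\sum_{\rm skipped}\|y_i\|^2/L_i$. Adding the two bounds proves the lemma. ∎

**Lemma 3.** *In the ideal epoch, $\mathbb E\mathcal V\le13ML\,\mathbb E\mathcal D$.*

*Proof.* Put $Q(r,s)=\sum_i\|\nabla f_i(x_r)-\nabla f_i(x_s)\|^2/L_i$. A convex $L_i$-smooth function satisfies
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L_i\big(f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big)$$
by [21, Theorem 2.1.5]. Hence $Q(r,s)\le2D(x_r,x_s)$. For $J=(a,a']$, using also $Q(a,a')\le2Q(a,s)+2Q(s,a')$, we get
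$$\frac1{|J|}\sum_{s\in J}Q(a,s)\le2D_J,\qquad Q(a,a')\le4D_J.\tag{7}$$

Let $e_u=\hat g_u-g_u$, so that $e_0=0$. For request $u$, let $\bar\Delta_i$ be the mean of $\Delta_{is}$ over $s\in J_u$. Then (5) and (6) read
$$e_u=e_a+\xi_u,\qquad\hat A_u-A_{J_u}=be_a+b\zeta_u+\nu_u,$$
where
$$\xi_u=\sum_{\rm optional}(W_i-1)\Delta_{iu},\qquad\zeta_u=\sum_{\rm optional}\big(W_i\Delta_{i\tau_{iu}}-\bar\Delta_i\big),$$
$$\nu_u=\sum_{\rm required}\ \sum_{v\in J_u,\ k_i\mid v}\Big(k_i\nabla f_i(x_{\tau_{iv}})-\sum_{s\in(v-k_i,v]}\nabla f_i(x_s)\Big).$$

*Errors of one request.* The points $x_0,\dots,x_u$ are determined before request $u$. Conditioning on that history and using Lemma 2 and (7), we obtain
$$b^2\,\mathbb E\|\xi_u\|^2\le2L\,\mathbb ED_{J_u}.\tag{8}$$
Next, write $\zeta_u=\sum W_i(\Delta_{i\tau_{iu}}-\bar\Delta_i)+\sum(W_i-1)\bar\Delta_i$. Given the history and the weights, the terms of the first sum are independent and centered. Both parts of Lemma 2 then bound the conditional second moment of $\zeta_u$ by $2\lambda_ub^{-1}\sum_{s\in J_u}Q(a,s)$. By (7),
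$$\sum_ub(u)^2\,\mathbb E\|\zeta_u\|^2\le L\,\mathbb E\mathcal D.\tag{9}$$

*Required UEs.* The term of $\nu_u$ indexed by $(i,v)$ is centered, given the history before request $v$ and the draws $\tau_{jv}$ with $j\ne i$. These terms are therefore pairwise orthogonal.

Let $J=(v-k_i,v]$. Since $k_i^2\le L/L_i$, the conditional second moment of this term is at most
$$\frac{L}{|J|}\sum_{s\in J}\frac{\|\nabla f_i(x_s)-\nabla f_i(x_{v-k_i})\|^2}{L_i}.$$
By (7), $\mathbb E\|\nu_u\|^2\le2L\sum_{J\subseteq J_u}\mathbb ED_J$. A block lies in at most $m$ of the $J_u$, so
$$\sum_u\mathbb E\|\nu_u\|^2\le2mL\,\mathbb E\mathcal D.\tag{10}$$

*Propagation.* The error $e_u$ is the sum of the $\xi_v$ with $v\le u<v+b(v)$, and there are at most $m$ of them. Thus $\xi_v$ occurs in $b(v)$ of the errors $e_u$. It occurs in $e_{u-b(u)}$ exactly when $v<u<v+b(v)$, and the sum of $b(u)^2$ over that range is at most $b(v)^2/2$. Cauchy–Schwarz and (8) give
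$$\sum_u\mathbb E\|e_u\|^2\le2mL\,\mathbb E\mathcal D,\qquad\sum_ub(u)^2\,\mathbb E\|e_{u-b(u)}\|^2\le mL\,\mathbb E\mathcal D.\tag{11}$$

Finally, the blocks of length one give $\sum_s\|g_{s-1}-g_s\|^2\le2L\mathcal D$. Combining this with (9)–(11),
$$\mathbb E\mathcal V\le\big[3(m+1+2m)+2(2m+2)\big]L\,\mathbb E\mathcal D\le13ML\,\mathbb E\mathcal D.\qquad∎$$

**Lemma 4.** *The slots of one epoch, complete or not, can be partitioned into intervals with silent sets of total price at most $H$.*

*Proof.* Let $I$ be the possibly unfinished window of a request $u\ge1$. If $I$ is a single slot, then $\mathcal N$ is silent on it, at price at most $1/\sqrt\kappa$. Otherwise $I^-$ violates (W1) or (W2).

Suppose that (W2) fails. The optional UEs with $p_i(I^-)<L_i/\lambda_u$ have total smoothness above $\lambda_u$, and each has $L_i\le\lambda_u$. They therefore contain a subset $V$ with $\lambda_u/2\le L(V)\le\lambda_u$. By the union bound, $V$ is silent on $I$. Its price is at most $\sqrt{2\mu/\lambda_u}\le3b(u)/\sqrt\kappa$.

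Suppose that (W1) fails. Some required UE then has $p_i(I^-)<h$. Greedy cutting divides $I$ into at most $h+1$ intervals on which $\{i\}$ is silent. Each costs at most $\sqrt{\mu/\lambda_u}=2b(u)/\sqrt\kappa$. For a deterministic schedule, $p_i(I^-)=0$ and one interval suffices.

The same argument covers request $0$ at price at most $(h+1)\Lambda$, or $\Lambda$ in the deterministic case. Since $\sum_{u=1}^{n-1}b(u)=mn/2\le30M^3\sqrt\kappa$, the total price is at most $H$. ∎

We now complete the proof. Let $G=F(x_0)-F^*$. Take expectations in Lemma 1. By Lemma 3 and the choice of $\eta$, the last two terms have nonpositive sum. Strong convexity gives $\|x_0-x^*\|^2\le2G/\mu$, so the average iterate $\bar x$ of the ideal epoch satisfies
$$\mathbb EF(\bar x)-F^*\le\Big(\frac18+\frac{104M^4\kappa}{n^2}\Big)G\le\frac G4.$$

By (W1), the probability that some required UE is missed is at most $nNe^{-h}=1/4$. The real epoch returns $x_0$ in that case and $\bar x$ otherwise. Its expected error is therefore at most $G/2$.

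The windows are deterministic and the slots are independent, so $R$ completed epochs reduce the expected error by a factor $2^{-R}$. Lemma 4 gives $\mathcal E\le(R+1)H$, which proves Theorem 1. ∎

## APPENDIX B
### PROOF OF THEOREM 2

Rescale so that $\mu=1$, and fix a minimizing family $(I_j,V_j)$ in (2). We build a chain of $\ell$ links, in which link $k$ is held by a set $U_k$ of UEs.

Let $c=O(\log\kappa)$ be the least integer with $c!\ge4\sqrt\kappa$. For a deterministic schedule, take $c=1$ instead. The list $U_1,\dots,U_\ell$ consists of $c$ copies of $V_1$, then $c$ copies of $V_2$, and so on, followed by one copy of $\mathcal N$. We call the copies of $V_j$ *group $j$*.

For the local-training model we modify this list. Since $\max_iL_i\le2L/3$, we can split $\mathcal N$ into two parts, each of smoothness at least $L/3$. Replace each listed set by its heavier intersection with a part. If it lies in the same part as its predecessor, insert the whole other part just before it, in the same group. No UE then holds two consecutive links, and each new set costs at most twice the set that produced it.

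In either model,
$$\sum_k\omega(U_k)\le4(c\,\mathcal E+1).\tag{12}$$

Define the *frontier* by $\varphi_0=0$. Set $\varphi_t=\varphi_{t-1}+1$ if $\varphi_{t-1}<\ell$ and $S_t$ meets $U_{\varphi_{t-1}+1}$, and set $\varphi_t=\varphi_{t-1}$ otherwise.

**Lemma 5.** $\mathbb P(\varphi_T<\ell)\ge e^{-\mathcal E}$.

*Proof.* Suppose that, for each $j$, fewer than $c$ slots of $I_j^-$ meet $V_j$. We claim that after $I_j$ the frontier is at most the last index of group $j$. By induction, reaching that index within $I_j^-$ would take $c$ such slots, and the last slot of $I_j$ adds at most one. Hence $\varphi_T<\ell$.

For a deterministic schedule this event is certain. In general, silence and independence show that its $j$-th condition fails with probability at most $1/c!$, independently over $j$. By (1), there are at most $2\sqrt\kappa\,\mathcal E$ intervals. The event thus has probability at least $(1-1/c!)^{2\sqrt\kappa\mathcal E}\ge e^{-\mathcal E}$. ∎

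The next lemma chooses the coefficients so that the decay along the chain is controlled by the sum of the prices.

**Lemma 6.** *There are positive numbers $\theta,\delta,\alpha_k,\alpha'_k$ with $\alpha_k^2+\alpha_k'^2\le L(U_k)/4$ for which*
$$\Psi_\delta(y)=\frac12\|y\|^2-\theta y_0+\frac12\sum_{k=1}^\ell(\alpha_ky_{k-1}-\alpha'_ky_k-\delta)_+^2$$
*has a minimizer $y^*\in\mathbb R^{\ell+1}$ satisfying $y^*_\ell\ge3/4$ and $-\Psi_\delta(y^*)\le e^{72(c\mathcal E+1)}$.*

*Proof.* Put $s_k=\sqrt{8/L(U_k)}$, $\rho_k=s_k+s_k^2$ and $\rho_0=0$. Starting from $P_\ell=y_\ell=1$, define positive numbers by
$$P_{k-1}=(1+\rho_{k-1})(1+\rho_k)^2P_k,\qquad y_{k-1}^2=P_{k-1}-(1+\rho_k)P_k.$$
Then set
$$\sigma_k=\sqrt{\rho_kP_k},\qquad\alpha_k=\frac{(1+\rho_k)P_k}{\sigma_ky_{k-1}},\qquad\alpha'_k=\frac{P_k}{\sigma_ky_k},\qquad\theta=\frac{P_0}{y_0}.$$
These choices give $\alpha_ky_{k-1}-\alpha_k'y_k=\sigma_k>0$. For $0\le k<\ell$,
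$$y_k\,\partial_k\Psi_0(y)=y_k^2+(1+\rho_{k+1})P_{k+1}-P_k=0,$$
and $y_\ell\,\partial_\ell\Psi_0(y)=y_\ell^2-P_\ell=0$. So $y$ minimizes $\Psi_0$, and by homogeneity $\Psi_0(y)=-\theta y_0/2=-P_0/2$.

The definitions imply $y_{k-1}^2\ge\rho_k(1+\rho_k)P_k$ and $y_k^2\ge\rho_kP_k/(1+\rho_k)$. Therefore
$$\max\{\alpha_k^2,\alpha_k'^2\}\le\frac{1+\rho_k}{\rho_k^2}\le\frac1{s_k^2}=\frac{L(U_k)}8.$$
Since $1+\rho_k\le(1+s_k)^2$ and $\log(1+s_k)\le3\omega(U_k)$, inequality (12) gives
$$P_0\le\prod_k(1+\rho_k)^3\le e^{72(c\mathcal E+1)}.$$
The minimizer and the minimum of the strongly convex function $\Psi_\delta$ are continuous in $\delta$. Any sufficiently small $\delta>0$ therefore has the stated properties. ∎

*The losses.* Write $x=(x^0,\dots,x^\ell)$ with $x^k\in\mathbb R^{d_0}$. Draw independent uniform unit vectors $u_0,\dots,u_\ell\in\mathbb R^{d_0}$. Let $\mathcal B\subset\mathbb R^{2d_0}$ be the centered ball of radius $\|y^*\|+1$, and define
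$$v_k=(\alpha_ku_{k-1},-\alpha'_ku_k),\qquad\mathcal C_k=\{z\in\mathcal B:\langle v_k,z\rangle\le\delta\},\qquad\psi_k(z)=\frac{\|v_k\|^2}2\operatorname{dist}(z,\mathcal C_k)^2.$$
Each $\psi_k$ is convex and $(L(U_k)/4)$-smooth. Set
$$f_i(x)=\frac{L_i}L\Big(\frac12\|x\|^2-\theta\langle u_0,x^0\rangle\Big)+\sum_{k:\,i\in U_k}\frac{L_i}{L(U_k)}\,\psi_k(x^{k-1},x^k).$$
The odd links act on disjoint variables, as do the even links. Since $L\ge2$, each $f_i$ has smoothness at most $L_i/2+2\cdot L_i/4=L_i$. The sum $F$ is $1$-strongly convex.

Projection onto a half-space containing the origin maps $\mathcal B$ into itself. Hence $\psi_k(z)=\frac12(\langle v_k,z\rangle-\delta)_+^2$ on $\mathcal B$. It follows that $x^*=(y_k^*u_k)_k$ is stationary for $F$, and that
$$F(0)-F^*=-\Psi_\delta(y^*)\le e^{72(c\mathcal E+1)}.\tag{13}$$

*Hiding the last direction.* Let $\psi_k^\circ(z)=\frac12\|v_k\|^2\operatorname{dist}(z,\mathcal B)^2$, which does not depend on the random directions. Let $\bar z$ be the projection of $z$ onto $\mathcal B$. If $\langle v_k,\bar z\rangle\le\delta$, then $\bar z$ is also the projection of $z$ onto $\mathcal C_k$. In that case $\psi_k$ and $\psi_k^\circ$ have the same value and gradient at $z$.

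If $z$ is independent of $(u_{k-1},u_k)$, Chebyshev's inequality gives
$$\mathbb P\big(\langle v_k,\bar z\rangle>\delta\big)\le\frac{\|v_k\|^2(\|y^*\|+1)^2}{d_0\,\delta^2},\tag{14}$$
whatever the norm of $z$.

Condition on the algorithm's randomness and on sets $S_1,\dots,S_T$ with $\varphi_T<\ell$. Consider a simulated run in which the answers in slot $t$ use $\psi_k^\circ$ in place of $\psi_k$ for all $k\ge\varphi_{t-1}+2$. By induction, its transcript after slot $t$ depends only on $u_0,\dots,u_{\varphi_t}$.

In this run, each query is independent of both directions of every replaced link held by the queried UE. Without local training, this holds because the query depends only on $u_0,\dots,u_{\varphi_{t-1}}$. With local training, it can also depend on $u_{\varphi_{t-1}+1}$, but only if the UE holds link $\varphi_{t-1}+1$. That UE does not hold link $\varphi_{t-1}+2$, so independence again holds. The simulated output is also independent of $u_\ell$.

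The number of queries is bounded independently of $d_0$. For large $d_0$, a union bound using (14) and one more application of Chebyshev's inequality show that, with probability at least $1/2$, the real and simulated runs coincide and
$$|\langle u_\ell,\hat x^\ell\rangle|\le\tfrac12\|\hat x^\ell\|.$$
On this event, strong convexity gives
$$F(\hat x)-F^*\ge\frac12\|\hat x^\ell-y_\ell^*u_\ell\|^2\ge\frac38(y_\ell^*)^2>\frac15.$$

By Lemma 5 and (13), the expected relative error, averaged over the directions, is at least
$$\frac1{10}\exp\big(-\mathcal E-72(c\,\mathcal E+1)\big).$$
Some fixed choice of directions attains at least this average, which proves Theorem 2. ∎
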